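# Log-Concave Polynomial Exponential Families Are Sub-Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Wibisono and Zampetakis [14] extended efficient truncated statistics from Gaussians to log-concave exponential families with polynomial sufficient statistics. They use these two assumptions for anti-concentration. Their concentration bounds come from a separate assumption on the Fisher information over the whole parameter set, and have sub-exponential rather than Gaussian rates.

We ask whether log-concavity and bounded degree already force Gaussian concentration, and show that on $\mathbb R^m$ they do. If $V$ is a convex polynomial of degree $d$, then the density $e^{-V}$ is sub-Gaussian with variance proxy $d(d+2)/8$ times *its own covariance*. The constant is independent of the dimension and the coefficients, and is optimal for every $d$. These densities also satisfy the Gaussian moment comparison for all polynomials and the variance-sensitive lower tail bound for all convex functions. Consequently, truncation biases their moments at the Gaussian rates.

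## 1 Introduction

A basic question in truncated statistics is how far conditioning on a set $S$ of mass $\alpha$ can move a distribution. For a standard Gaussian, the mean moves by $\mathcal O(\sqrt{\log 1/\alpha})$ and the covariance by $\mathcal O(\log e/\alpha)$ in Frobenius norm [9]. The corresponding bound for exponential families in [14, Corollary 3.8] is $\mathcal O(\log 1/\alpha)$, even for the mean. The authors attribute the difference to the loss of Gaussian concentration.

For general log-concave densities this loss is real, as the exponential distribution shows. But [14] also assumes that the sufficient statistics are polynomials. With Lebesgue measure on $\mathbb R^m$ as the base measure, the two assumptions together describe the densities

$$p=e^{-V},\qquad V\text{ a convex polynomial of degree at most }d.$$

For $d=2$ these are the Gaussians, and as $d\to\infty$ they approximate every log-concave distribution. This suggests the following question.

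> *For fixed $d$, do these densities concentrate like a Gaussian with the same covariance, uniformly in the dimension?*

Each such density has light tails, so the issue is uniformity. The Hessian of $V$ may vanish, and its smallest value can be unrelated to the covariance. Bounding the Fisher information over a parameter set does not settle the question either. For example, in the family $\exp(\theta x-x^4)$ the variance has order $1$ at $\theta=0$ and order $\theta^{-2/3}$ for large $\theta$.

### 1.1 Our Results

We answer the question under two assumptions on a single density.

**Assumption I:** The density $p=e^{-V}$ is log-concave and is positive on all of $\mathbb R^m$. The exponential distribution shows that full support cannot be dropped.

**Assumption II:** The potential $V$ is a polynomial of degree at most $d$, where $d\ge2$ is even. We use this only through a growth condition along lines, which many other potentials also satisfy.

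**Informal Theorem 1.1** (see Theorem 3.1). *Under Assumptions I and II, let $\mu,\Sigma$ be the mean and covariance of $p$. Then*

$$\mathbb E_p\, e^{v^\top(x-\mu)}\le\exp\left(\frac{d(d+2)}{16}\,v^\top\Sigma v\right)\qquad\text{for all }v\in\mathbb R^m,$$

*and the constant is optimal for every $d$. The bound remains true for any concave function of polynomial growth in place of $v^\top x$, with its variance in place of $v^\top\Sigma v$. Moreover, every polynomial $f$ of degree $j$ satisfies*

$$\|f\|_{L^r(p)}\le\left(4(d+1)\sqrt{r/q}\right)^j\|f\|_{L^q(p)},\qquad 0<q\le r<\infty.$$

For instance, every log-concave quartic density is sub-Gaussian with variance proxy $3\Sigma$. The theorem and its proof have several consequences.

▷ Truncation moves the mean by at most $\frac12\sqrt{d(d+2)\log 1/\alpha}$ in Mahalanobis distance, and this constant is optimal. A statistic of degree $j$ moves by $\mathcal O_{d,j}(\log^{j/2}(e/\alpha))$ standard deviations.

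▷ The concentration and mass estimates of [14] hold for these families with the Fisher information at *one* parameter in place of a uniform upper bound.

▷ The uniform distribution on the unit ball of any finite-dimensional subspace of $L_a$, $a\ge2$, is sub-Gaussian with constant $\mathcal O(\sqrt a)$.

▷ Prékopa's theorem has a refinement that remembers the degree. Through any two points on the graph of a marginal potential passes a convex polynomial of degree at most $d$ that lies above the graph along that line.

**Technical Contributions.** To bound the effect of a large perturbation $\nu$ of $p$, we shrink it to an infinitesimal one, whose effect is governed by the variance. We couple $X\sim p$ and $Y\sim\nu$ so that the relative entropy of $X+t(Y-X)$ lies below a convex *polynomial* in $t$ of degree at most $d$, with equality at $t=0$ and $t=1$. The high-dimensional problem then becomes an extremal problem for univariate polynomials.

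Optimal transport does not directly give such a bound. Its entropy term involves $s-\log(1+s)$, which grows only linearly when the map expands strongly. We instead drive both distributions by one Brownian motion, which makes the bound on the entropy term exactly quadratic.

### 1.2 Related Work

Our question comes from [14] and its Gaussian predecessor [9]. Later work gives algorithms polynomial in $1/\alpha$ [12] and handles unknown truncation sets [13, 23]. We study the underlying distributions.

For arbitrary log-concave measures, the $L^r$ norms of degree-$j$ polynomials grow at most like $r^j$ [8, 17]. The recently proved Kannan–Lovász–Simonovits conjecture [4] gives exponential concentration at the scale of the covariance. Both rates are optimal for that class. To our knowledge, they were also the best dimension-free rates available for convex polynomial potentials, even for $d=4$.

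Gaussian rates are known under other structure, such as strong convexity [2], the Lee–Yang property [18], or for $\ell_a^m$ balls with $a\ge2$ [3]. A recent preprint [19] derives a log-Sobolev inequality for log-concave measures that are *assumed* to be sub-Gaussian. Our theorem supplies that hypothesis.

For Gaussian measure, the variance-sensitive lower tail bound for convex functions is due to Paouris and Valettas [20], with a sharp form in [22]. Their proofs use Ehrhard's inequality, which is specific to Gaussians. The Gaussian moment comparison for polynomials is classical.

Several ingredients are borrowed. The entropy representation is Föllmer's [11]. Combining drifts to prove geometric and entropy inequalities goes back to Borell [6] and Lehec [15]; see also [10]. The Bregman divergence appears as a transport cost in [5]. Lemma 3.2 is a classical Christoffel function computation [21], and a similar inequality is used for convex polynomials in [1]. Extrapolating a polynomial along lines is the idea behind [8, 17].

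## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_r$ for the $L^r(p)$ norm, and $C$ for universal constants. The Bregman divergence of $V$ is

$$D_V(y,x)=V(y)-V(x)-\nabla V(x)^\top(y-x).$$

The truncation of $p$ to a set $S$ of mass $\alpha>0$ is $p^S=p\mathbf 1_S/\alpha$. It satisfies $\mathsf{KL}(p^S\|p)=\log 1/\alpha$.

**Entropy.** We write $\mathsf H$ for differential entropy, and identify a random vector with its law inside $\mathsf H$ and $\mathsf{KL}$. We use the Gibbs variational principle (see [7, Chapter 4]):

$$\mathbb E_\nu g\le\mathsf{KL}(\nu\|p)+\log\mathbb E_pe^g,\qquad\text{with equality for }\nu\propto e^gp.\tag{1}$$

Let $\mathcal D$ be the class of bounded probability densities $\rho$ such that $\int e^{c|x|}\rho(x)\,dx<\infty$ for all $c$. These densities have finite entropy and moments of all orders.

**Drifts.** Let $(B_s)_{0\le s\le1}$ be a standard Brownian motion in $\mathbb R^m$ with its augmented filtration, and let $\gamma$ be the law of $B_1$. A *drift* is a progressively measurable process $u$ with $\mathbb E\int_0^1|u_s|^2ds<\infty$. Put $X^u=B_1+\int_0^1u_s\,ds$.

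**Fact 2.1** (Föllmer [11]; see [15]). *Every drift satisfies*

$$\mathsf{KL}(X^u\|\gamma)\le\frac12\mathbb E\int_0^1|u_s|^2ds.$$

*For every $\rho\in\mathcal D$, there is a drift with $X^u\sim\rho$ for which equality holds.*

The optimal drift is $u_s=F(s,\xi_s)$, where $d\xi_s=dB_s+F(s,\xi_s)\,ds$, $\xi_0=0$, and

$$F(s,x)=\nabla_x\log\int\frac{\rho(y)}{\gamma(y)}\exp\left(-\frac{|y-x|^2}{2(1-s)}\right)dy.$$

For $\rho\in\mathcal D$, both $F$ and $\nabla_xF$ are continuous on $[0,1)\times\mathbb R^m$. Pathwise uniqueness follows, so Föllmer's weak solution is strong by the Yamada–Watanabe theorem. We may therefore use the same $B$ for every $\rho\in\mathcal D$.

## 3 Gaussian Concentration from Convexity and Degree

**Problem Setup.** We are given a probability density $p=e^{-V}$ on $\mathbb R^m$, and want tail bounds for a statistic in terms of its low moments under $p$. We work under the following assumptions.

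**Assumption B1** (Log-Concavity with Full Support). The potential $V:\mathbb R^m\to\mathbb R$ is convex and $C^2$, and $\nabla^2V$ has at most polynomial growth.

**Assumption B2** (Growth along Lines). For some $\kappa\ge2$ and all $x,w\in\mathbb R^m$,

$$w^\top\nabla^2V(x)\,w\le\kappa\,D_V(x+w,x).$$

Assumption B2 is affine invariant and allows the Hessian to vanish. Examples are given in Appendix B. Throughout, we write

$$\kappa_d=d(d+2)/4.$$

**Main Result.**

**Theorem 3.1** (Main). *Assume B1 and B2.*

*(a) Let $f$ have at most polynomial growth, and suppose that $\beta V-f$ is convex for some $\beta\ge0$. Put $\sigma^2=\mathbf{Var}_p(f)$. For every probability density $\nu$ with $\nu/p$ bounded,*

$$\mathbb E_\nu f-\mathbb E_pf\le\sigma\sqrt{\kappa\,\mathsf{KL}(\nu\|p)}+\beta\,\mathsf{KL}(\nu\|p).\tag{2}$$

*For every $\lambda\ge0$ with $\lambda\beta<1$,*

$$\log\mathbb E_pe^{\lambda(f-\mathbb E_pf)}\le\frac{\kappa\lambda^2\sigma^2}{4(1-\lambda\beta)}.\tag{3}$$

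*(b) Let $f$ be a polynomial of degree at most $j$ with values in any finite-dimensional normed space. For $0<q\le r<\infty$,*

$$\|f\|_r\le\left(8\sqrt{\kappa r/q}\right)^j\|f\|_q.\tag{4}$$

*(c) For even $d\ge2$, every convex polynomial of degree at most $d$ satisfies B2 with $\kappa=\kappa_d$. For this class, neither (2) nor (3) holds with a smaller value of $\kappa$, even when $m=1$, $f(x)=x$ and $\beta=0$.*

Linear and concave functions correspond to $\beta=0$. The rest of the section is organized as follows.

- Section 3.1 verifies B2 for polynomials and identifies the extremal examples.
- Section 3.2 constructs the coupling.
- Section 3.3 deduces parts (a) and (b).
- Sections 3.4 and 3.5 give the consequences.

### 3.1 Growth of Convex Polynomials

**Lemma 3.2** (Curvature versus Growth). *A convex polynomial of degree at most $d$ satisfies B2 with $\kappa=\kappa_d$. There is a convex polynomial $v_d$ on $\mathbb R$, of degree at most $d$, with*

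$$v_d(0)=v_d'(0)=0,\qquad v_d''(0)=\kappa_d^2,\qquad v_d(1)=\kappa_d.$$

The proof is in Appendix A.1. Appendix A.2 shows that the densities proportional to $e^{-Nv_d}$ attain (2) and (3) asymptotically as $N\to\infty$. Together these prove Theorem 3.1(c).

### 3.2 Interpolation with a Quadratic Entropy Bound

The next lemma needs no convexity. It is important that it holds for all real $t$, because this will determine a derivative at $t=0$.

**Lemma 3.3** (Quadratic Bound on Entropy). *Let $\rho_0,\rho_1\in\mathcal D$. There are a coupling $X\sim\rho_0$, $Y\sim\rho_1$ and a number $b\ge0$ such that $Z_t=(1-t)X+tY$ satisfies*

$$\mathsf H(Z_t)\ge(1-t)\mathsf H(\rho_0)+t\,\mathsf H(\rho_1)+b\,t(1-t)\qquad\text{for all }t\in\mathbb R.$$

*Proof.* Let $u^0,u^1$ be optimal drifts for $\rho_0,\rho_1$, built on the same Brownian motion. Put $X=X^{u^0}$, $Y=X^{u^1}$ and $u^t=(1-t)u^0+tu^1$. Then $Z_t=X^{u^t}$, so Fact 2.1 gives

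$$\begin{aligned}
-\mathsf H(Z_t)&=\mathsf{KL}(Z_t\|\gamma)-\tfrac12\mathbb E|Z_t|^2-\tfrac m2\log2\pi\\
&\le\tfrac12\mathbb E\int_0^1|u^t_s|^2ds-\tfrac12\mathbb E|Z_t|^2-\tfrac m2\log2\pi,
\end{aligned}$$

with equality at $t=0$ and $t=1$. The right side is a polynomial in $t$ of degree at most two. Its coefficient of $t^2$ is

$$b=\frac12\mathbb E\left[\int_0^1|u_s^1-u_s^0|^2ds-\Big|\int_0^1(u_s^1-u_s^0)\,ds\Big|^2\right],$$

which is nonnegative by Cauchy–Schwarz. This coefficient and the values at $0$ and $1$ determine the polynomial, giving the claim. $\square$

**Lemma 3.4** (Shrinking a Perturbation). *Assume B1 and B2. Let $\nu/p$ be bounded, and put $K=\mathsf{KL}(\nu\|p)$. There is a coupling $X\sim p$, $Y\sim\nu$ such that $\mathbb E\,D_V(Y,X)\le K$ and*

$$\mathsf{KL}\big((1-t)X+tY\,\|\,p\big)\le\frac{\kappa t^2}{2(1-t)}\,K\qquad\text{for }0\le t<1.\tag{5}$$

*Proof.* By Appendix A.3, $p\in\mathcal D$, and hence $\nu\in\mathcal D$. Apply Lemma 3.3 to $p$ and $\nu$, write $W=Y-X$, and define

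$$P(t)=\mathbb E\,V(Z_t)-(1-t)\mathsf H(p)-t\,\mathsf H(\nu)-b\,t(1-t).$$

Since $\mathsf{KL}(Z_t\|p)=\mathbb E\,V(Z_t)-\mathsf H(Z_t)$, we have

$$P(t)\ge\mathsf{KL}(Z_t\|p)\ge0\quad\text{for all }t\in\mathbb R,\qquad P(0)=0,\qquad P(1)=K.$$

By B1 and the finiteness of all moments, we may differentiate twice under the expectation. Thus $P$ is convex and $C^2$. It is minimized at $0$, so $P'(0)=0$. Direct computation gives

$$P''(t)=\mathbb E[W^\top\nabla^2V(Z_t)W]+2b,\qquad D_P(1,t)=\mathbb E\,D_V(Y,Z_t)+b(1-t)^2.$$

At $t=0$, the second identity reads $K=\mathbb E\,D_V(Y,X)+b$. This proves the first claim.

Now let $0\le t<1$, and apply B2 at the point $Z_t$ with increment $(1-t)W$. Since $\kappa\ge2$ and $b\ge0$,

$$(1-t)^2P''(t)\le\kappa D_P(1,t)=\kappa\big[K-P(t)-(1-t)P'(t)\big]\le\kappa K.$$

The last step uses $P(t)\ge0$ and $P'(t)\ge0$. Integrating twice from $0$ yields

$$P(t)\le\kappa K\big(-t-\log(1-t)\big)\le\frac{\kappa Kt^2}{2(1-t)}.\qquad\square$$

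**Remark.** If $V$ is a convex polynomial of degree at most $d$, then so is $P$, whatever the dimension. This is why the optimal constant comes from a one-dimensional problem.

### 3.3 Proof of the Concentration Bounds

*Proof of Theorem 3.1(a).* Take $X,Y,K$ from Lemma 3.4, and write $W=Y-X$ and $Z_t=X+tW$. The function $\beta V-f$ is convex and has polynomial growth. Hence $f$ is locally Lipschitz, and its gradient exists almost everywhere and has polynomial growth.

Let $g$ be $f$ clipped to $[-N,N]$, so that $\mathbf{Var}_p(g)\le\sigma^2$. Fix $c>0$. Applying (1) to $ct(g-\mathbb E_pg)$ and using (5), we get, as $t\downarrow0$,

$$ct\,\mathbb E[g(Z_t)-g(X)]\le\frac{\kappa Kt^2}{2(1-t)}+\frac{c^2t^2\sigma^2}{2}+\mathcal O(t^3).$$

Divide by $t^2$, let $t\downarrow0$, and then let $N\to\infty$. Since $X$ has a density, and $X,Y$ have all moments, dominated convergence applies in both limits. We obtain

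$$c\,\mathbb E[\nabla f(X)^\top W]\le\frac{\kappa K+c^2\sigma^2}{2}.$$

Optimizing over $c$ gives $\mathbb E[\nabla f(X)^\top W]\le\sigma\sqrt{\kappa K}$. Convexity of $\beta V-f$ gives, almost surely,

$$f(Y)-f(X)\le\nabla f(X)^\top W+\beta D_V(Y,X).$$

Taking expectations proves (2).

For (3), put $f_N=\min(f,N)$ and choose $\nu\propto e^{\lambda f_N}p$. Then $\nu/p$ is bounded. By the equality case of (1), followed by (2),

$$\begin{aligned}
\log\mathbb E_pe^{\lambda(f_N-\mathbb E_pf)}&=\lambda(\mathbb E_\nu f_N-\mathbb E_pf)-K\\
&\le\lambda\sigma\sqrt{\kappa K}-(1-\lambda\beta)K\le\frac{\kappa\lambda^2\sigma^2}{4(1-\lambda\beta)}.
\end{aligned}$$

Monotone convergence as $N\to\infty$ completes the proof. $\square$

A general polynomial is not controlled by its tangent at $X$. It is, however, controlled by its values on a short initial part of the segment from $X$ to $Y$.

**Lemma 3.5** (Extrapolation). *Let $\pi$ be a univariate polynomial of degree at most $j$ with values in a normed space. For $0<\tau\le3/4$,*

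$$\log\|\pi(1)\|\le\frac1\tau\int_0^\tau\log\|\pi(t)\|\,dt+j\log\frac8\tau.$$

The proof is in Appendix A.4.

*Proof of Theorem 3.1(b).* We may assume $f\not\equiv0$. Put $G=\min(\|f\|,N)$, choose $\nu\propto G^rp$, and take the coupling of Lemma 3.4. By (1),

$$\log\|G\|_r=\mathbb E\log G(Y)-\frac Kr,\qquad\mathbb E\log\|f(Z_t)\|\le\log\|f\|_q+\frac{\mathsf{KL}(Z_t\|p)}q.$$

Set $\tau=\sqrt{q/(\kappa r)}$, which is at most $3/4$. By (5),

$$\frac1\tau\int_0^\tau\mathsf{KL}(Z_t\|p)\,dt\le\frac{\kappa K\tau^2}{6(1-\tau)}\le\frac{qK}r.$$

Apply Lemma 3.5 to the random polynomial $t\mapsto f(Z_t)$ and take expectations. The positive parts are integrable, so we may exchange the integrals. This gives

$$\mathbb E\log G(Y)\le\mathbb E\log\|f(Y)\|\le\log\|f\|_q+\frac Kr+j\log\frac8\tau.$$

The terms $K/r$ cancel, leaving $\|G\|_r\le(8/\tau)^j\|f\|_q$. Letting $N\to\infty$ proves (4). $\square$

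### 3.4 Truncated versus Non-Truncated Quantities

We now return to the question that motivated the theorem. Both corollaries below are proved in Appendix C.

**Corollary 3.6** (Bias of Truncated Moments). *Assume B1 and B2, and let $p(S)=\alpha>0$. Every real polynomial $f$ of degree at most $j$ satisfies*

$$|\mathbb E_{p^S}f-\mathbb E_pf|\le2\big(64\kappa\log(e/\alpha)\big)^{j/2}\sqrt{\mathbf{Var}_p(f)}.$$

*If $\mu,\Sigma$ and $\mu_S,\Sigma_S$ are the means and covariances of $p$ and $p^S$, then*

$$|\Sigma^{-1/2}(\mu_S-\mu)|\le\sqrt{\kappa\log1/\alpha},\qquad\|\Sigma^{-1/2}\Sigma_S\Sigma^{-1/2}-I\|_F\le C\kappa\log(e/\alpha).$$

Next, consider an exponential family $p_\theta\propto h(x)\exp(\theta^\top T(x))$ on $\mathbb R^m$, where $\log h$ and the components of $T$ are polynomials of degree at most $d$. Let $\mathcal C$ be the set of $\theta$ for which $\log h+\theta^\top T$ is concave. Write $\|v\|_\theta^2=\mathbf{Var}_{p_\theta}(v^\top T)$ for the squared Fisher norm at $\theta$.

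**Corollary 3.7** (Fisher Information at One Parameter Suffices). *Let $\theta\in\mathcal C$ define a probability density, with $p_\theta(S)=\alpha>0$.*

*(i) If $\theta+v/\beta\in\mathcal C$ for some $\beta>0$, then for $0\le\lambda<1/\beta$,*

$$\log\mathbb E_{p_\theta}e^{\lambda v^\top(T-\mathbb E_{p_\theta}T)}\le\frac{\kappa_d\lambda^2\|v\|_\theta^2}{4(1-\lambda\beta)},$$

*and*

$$v^\top(\mathbb E_{p_\theta^S}T-\mathbb E_{p_\theta}T)\le\|v\|_\theta\sqrt{\kappa_d\log1/\alpha}+\beta\log1/\alpha.$$

*(ii) If $\theta\pm2v\in\mathcal C$, then $p_{\theta+v}(S)\ge\alpha^2\exp(-\kappa_d\|v\|_\theta^2)$.*

**Remark.** These are counterparts of Claim 1, Corollary 3.8 and Lemma 3.4 of [14], all of which assume an upper bound on the Fisher information throughout the parameter set. There is no requirement here that $\|v\|_\theta$ be small. If $v^\top T$ is linear, the hypotheses hold for every $\beta>0$ and every multiple of $v$.

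### 3.5 Marginals, Convex Bodies and Log-Sobolev Inequalities

Integrating out coordinates preserves log-concavity, but the resulting potential is usually not a polynomial. Lemma 3.3 shows that it still reflects the degree.

**Proposition 3.8** (Polynomial Majorants for Marginals). *Let $e^{-V(y,z)}$ be a probability density with $V$ a convex polynomial of degree at most $d$. Put $U(y)=-\log\int e^{-V(y,z)}dz$. For any $y_0,y_1$, there is a convex polynomial $P$ of degree at most $d$ such that*

$$U\big((1-t)y_0+ty_1\big)\le P(t)\qquad\text{for all }t\in\mathbb R,$$

*with equality at $t=0$ and $t=1$. In particular, $U$ satisfies B2 with $\kappa=\kappa_d$.*

*Proof.* Apply Lemma 3.3 to the conditional densities of $z$ given $y_0$ and given $y_1$. These lie in $\mathcal D$ by Appendix A.3. With $y_t=(1-t)y_0+ty_1$, nonnegativity of relative entropy gives

$$U(y_t)\le\mathbb E\,V(y_t,Z_t)-\mathsf H(Z_t),$$

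with equality at $t=0,1$. Replacing $\mathsf H(Z_t)$ by its quadratic lower bound defines $P$.

The smooth function $P(t)-U(y_t)$ is nonnegative and vanishes at $0$. So its first derivative there is zero and its second derivative is nonnegative. With $w=y_1-y_0$, Lemma 3.2 gives

$$w^\top\nabla^2U(y_0)w\le P''(0)\le\kappa_dD_P(1,0)=\kappa_dD_U(y_1,y_0).\qquad\square$$

**Corollary 3.9** (Subspaces of $L_a$). *Let $2\le a<\infty$, and let $\xi$ be uniform on the unit ball of a finite-dimensional subspace of $L_a$. Every homogeneous polynomial $f$ of degree $j$ satisfies*

$$\|f(\xi)\|_{L^r}\le\big(16\sqrt{ar/q}\big)^j\|f(\xi)\|_{L^q},\qquad0<q\le r<\infty.$$

The proof is in Appendix C. The case $j=1$, $q=2$ is the sub-Gaussian bound stated in Section 1.1.

**Remark** (Log-Sobolev Inequality). The main theorem of the preprint [19] states that a centered log-concave density whose linear functionals have sub-Gaussian parameter $s$ satisfies $\mathrm{Ent}(g^2)\le Cs^2\,\mathbb E|\nabla g|^2$ for smooth compactly supported $g$. Combining that theorem with (3) gives, under Assumptions I and II,

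$$\mathrm{Ent}_p(g^2)\le Cd^2\|\Sigma\|_{\mathrm{op}}\,\mathbb E_p|\nabla g|^2.$$

The order $d^2$ is optimal by Herbst's argument and Theorem 3.1(c). No other statement in this paper depends on [19].

## 4 Discussion

On $\mathbb R^m$, the two assumptions that [14] uses for anti-concentration also give Gaussian concentration. Allowing degree $d$ multiplies the worst-case variance proxy by exactly $d(d+2)/8$, and higher dimensions are no worse than the line. The order of $d$ in (4) is also optimal, already for linear functions, since moment bounds imply sub-Gaussian bounds. We have not optimized the constant $8$.

Our results replace the upper bound on the Fisher information in the concentration and mass estimates of [14]. They do not address the lower bound, which converts likelihood error into parameter error.

One further comparison with Gaussians remains open. The Cramér–Rao inequality gives $\Sigma\succeq(\mathbb E_p\nabla^2V)^{-1}$. We do not know whether the reverse inequality holds for convex polynomials with a constant depending only on $d$.

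## A Proofs Regarding Polynomials and Potentials

### A.1 Proof of Lemma 3.2

Let $n=d/2-1$, and let $J_i(t)=P_i^{(1,0)}(2t-1)$ be the shifted Jacobi polynomials. By [21, Chapter IV],

$$\int_0^1(1-t)J_i(t)J_l(t)\,dt=\frac{\delta_{il}}{2i+2},\qquad J_i(0)=(-1)^i.$$

Note that $\sum_{i=0}^n(2i+2)=\kappa_d$. For $R=\sum_{i=0}^nc_iJ_i$, Cauchy–Schwarz gives

$$R(0)^2\le\kappa_d\sum_{i=0}^n\frac{c_i^2}{2i+2}=\kappa_d\int_0^1(1-t)R(t)^2dt.\tag{6}$$

Fix $x,w$, and put $\varphi(t)=V(x+tw)$. The polynomial $\varphi''$ is nonnegative on $\mathbb R$ and has degree at most $2n$. It is therefore a sum of squares of polynomials of degree at most $n$. Summing (6) over these squares gives B2:

$$\varphi''(0)\le\kappa_d\int_0^1(1-t)\varphi''(t)\,dt=\kappa_dD_V(x+w,x).$$

For the example, take $c_i=(-1)^i(2i+2)$. Then $R(0)=\kappa_d$ and $\int_0^1(1-t)R^2\,dt=\kappa_d$. Define $v_d$ by $v_d''=R^2$ and $v_d(0)=v_d'(0)=0$. $\square$

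### A.2 Optimality of the Constant

Let $p_N\propto e^{-Nv_d}$, with mean $\mu_N$ and variance $\sigma_N^2$. The polynomial $v_d$ is strictly convex and has a nondegenerate minimum at $0$. By Laplace's method, as $N\to\infty$,

$$\mu_N\to0,\qquad N\sigma_N^2\to\frac1{v_d''(0)}=\kappa_d^{-2}.$$

Let $S=[1,\infty)$ and $\alpha_N=p_N(S)$. Laplace's method also gives $N^{-1}\log1/\alpha_N\to v_d(1)=\kappa_d$. Hence

$$\mathbb E_{p_N^S}x-\mu_N\ge1-o(1),\qquad\sigma_N\sqrt{\kappa_d\log1/\alpha_N}\to1.$$

Thus (2), and the bound on the mean in Corollary 3.6, fail for every $\kappa<\kappa_d$.

For (3), take $\lambda=2N\kappa_d$. Restricting the expectation to $S$ gives

$$\log\mathbb E_{p_N}e^{\lambda(x-\mu_N)}\ge\lambda(1-\mu_N)+\log\alpha_N=N\kappa_d(1+o(1)).$$

On the other hand, $\lambda^2\sigma_N^2/4=N(1+o(1))$. So (3) also fails for every $\kappa<\kappa_d$. $\square$

### A.3 Finiteness of Exponential Moments

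We show that B1 and B2 imply $p\in\mathcal D$. Since $e^{-V}$ is integrable and log-concave, it is bounded, and $V(x)\to\infty$ as $|x|\to\infty$.

For a unit vector $w$, the function $t\mapsto V(tw)$ is therefore not affine, so its second derivative is positive somewhere. Applying B2 at that point shows that it grows at least quadratically. The continuous functions $w\mapsto(V(tw)-V(0))/t$ thus increase to $+\infty$ as $t\to\infty$. The convergence is uniform on the unit sphere by compactness. Hence $V(x)/|x|\to\infty$, and all exponential moments are finite. $\square$

### A.4 Proof of Lemma 3.5

By composing with a norming functional for $\pi(1)$, we may assume that $\pi$ is real-valued. We may also assume $\pi(1)\ne0$. Factor $\pi$ over $\mathbb C$. For a root $\zeta$ and $t\in[0,\tau]$, we have $|1-\zeta|\le1+|t-\zeta|$. Therefore

$$\frac1\tau\int_0^\tau\log\frac{|1-\zeta|}{|t-\zeta|}\,dt\le\frac1\tau\int_0^\tau\log\Big(1+\frac1{|t-\zeta|}\Big)dt.$$

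The right side is largest when $\zeta=\tau/2$, where it equals

$$\frac2\tau\int_0^{\tau/2}\log\frac{1+s}s\,ds\le\log\Big(1+\frac\tau2\Big)+\log\frac{2e}\tau\le\log\frac8\tau.$$

Summing over the at most $j$ roots proves the lemma. $\square$

## B Examples of Potentials which Satisfy the Growth Condition

For fixed $\kappa$, the inequality in B2 is preserved by sums, integrals against positive measures, composition with affine maps, and addition of affine functions. The following examples can therefore be combined freely, provided that the result satisfies B1 and is normalizable.

**Example 1** (Quartic Interactions). Take a finite connected graph and fix the value at one vertex. For any weights $c_{il}>0$ and any field $\theta$, the potential

$$\sum_{\{i,l\}\text{ an edge}}c_{il}(x_i-x_l)^4-\theta^\top x$$

satisfies B2 with $\kappa=6$. Its Hessian vanishes at the constant configuration.

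**Example 2** (Well-Conditioned Potentials). If $\ell I\preceq\nabla^2V\preceq LI$ with $\ell>0$, then $D_V(x+w,x)\ge\ell|w|^2/2$. So B2 holds with $\kappa=2L/\ell$.

**Example 3** (Powers). For real $a\ge2$, the function $|x|^a$ on $\mathbb R$ satisfies B2 with $\kappa=4(a-1)$. By scaling, symmetry and continuity, it suffices to check the base point $1$. Put $\psi(y)=|y|^a-1-a(y-1)$. Then $\psi'(y)$ has the sign of $y-1$, and

$$|\psi'(y)|=a\,\big|\operatorname{sgn}(y)|y|^{a-1}-1\big|\ge\frac a2|y-1|.$$

Indeed, the left side is at least $a$ on $[-1,0]$, and at least $a|y-1|$ elsewhere. Thus $\psi(y)\ge a(y-1)^2/4$. The claim follows because the second derivative at $1$ is $a(a-1)$.

## C Proofs of the Corollaries

### C.1 Proof of Corollary 3.6

Take $r=2\log(e/\alpha)\ge2$. Hölder's inequality gives

$$|\mathbb E_{p^S}f-\mathbb E_pf|\le\alpha^{-1/r}\|f-\mathbb E_pf\|_r\le2\|f-\mathbb E_pf\|_r.$$

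The first claim follows from (4) with $q=2$.

For the other two, affine invariance lets us assume $\mu=0$ and $\Sigma=I$. Applying (2) to $\nu=p^S$ and linear $f$ gives $|\mu_S|^2\le\kappa\log1/\alpha$.

Every isotropic log-concave density satisfies $\mathbf{Var}(x^\top Mx)\le C\|M\|_F^2$ for symmetric $M$ [16]; this also follows from [4]. The first claim with $j=2$, maximized over $\|M\|_F=1$, therefore gives

$$\|\mathbb E_{p^S}[xx^\top]-I\|_F\le C\kappa\log(e/\alpha).$$

Subtracting $\mu_S\mu_S^\top$, whose Frobenius norm is $|\mu_S|^2$, completes the proof. $\square$

### C.2 Proof of Corollary 3.7

Put $V=-\log p_\theta$ and $f=v^\top(T-\mathbb E_{p_\theta}T)$. Up to an additive constant,

$$\beta V-f=-\beta\big(\log h+(\theta+v/\beta)^\top T\big),$$

which is convex under the hypothesis of (i). Part (i) now follows from (3), and from (2) with $\nu=p_\theta^S$.

In (ii), we may apply (3) to both $f$ and $-f$ with $\lambda=1$ and $\beta=1/2$. This gives $\mathbb E_{p_\theta}e^{\pm f}\le\exp(\kappa_d\|v\|_\theta^2/2)$. By Cauchy–Schwarz,

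$$\alpha^2\le\mathbb E_{p_\theta}[\mathbf 1_Se^f]\;\mathbb E_{p_\theta}e^{-f}=p_{\theta+v}(S)\;\mathbb E_{p_\theta}e^f\;\mathbb E_{p_\theta}e^{-f}\le p_{\theta+v}(S)\,e^{\kappa_d\|v\|_\theta^2}.\qquad\square$$

### C.3 Proof of Corollary 3.9

Identify the subspace with $\mathbb R^m$. Its norm satisfies $\|x\|^a=\int|u^\top x|^a\,d\omega(u)$ for a finite measure $\omega$ on the unit sphere. By Example 3, the density proportional to $e^{-\|x\|^a}$ satisfies B1 and B2 with $\kappa=4a$. Let $X$ have this density. The identity

$$e^{-\|x\|^a}=\int_0^\infty\mathbf 1\{\|x\|\le s\}\,as^{a-1}e^{-s^a}ds$$

shows that $X$ has the law of $R\xi$ for a positive random variable $R$ independent of $\xi$. By homogeneity, $\|f(X)\|_{L^s}=\|R^j\|_{L^s}\|f(\xi)\|_{L^s}$ for every $s>0$. Since $\|R^j\|_{L^q}\le\|R^j\|_{L^r}$, the bound (4) for $X$ gives the stated bound for $\xi$. $\square$
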